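# Sharp Limits on the Agreement Between the Projected Score Test and Its *Post Hoc* Inference for Gaussian Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

In neuroimaging, a significant global test is usually followed by a search for the locations responsible, and the search often finds none. The projected score test (PST) addresses this by carrying out both steps in one $r$-dimensional subspace of the $p$ scores. Here, we determine how closely the two steps can agree, for Gaussian scores with known covariance, a subspace chosen independently of the scores, and a common fixed level. We study the null probability that a rejection by the PST is followed by no *post hoc* discovery. For every $p\ge r\ge2$, we bound it from below in terms of the *post hoc* threshold. As $r\to\infty$, for every covariance of rank at least $r$, we find its infimum over all subspaces. The answer is exact up to a factor $1+o(1)$ when $\log p=o(r)$, and up to a factor $1.34$ for unrestricted $p$. The infimum tends to zero if and only if $r=o(\log^2p)$. When $\log^2p=o(r)$, the two decisions are asymptotically independent under the null for every subspace. We also find the limit of the best worst-case power of the *post hoc* step when $\log r\ll\log p=O(\sqrt r)$. A by-product is the exact limiting Gaussian error in approximating the ball by a polytope that contains the origin in its interior and has $e^{\Theta(\sqrt r)}$ facets.

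## 1 Introduction

A study relating an outcome to an image typically asks whether there is an association, and then where it is. It is awkward when the first answer is yes and no location is significant. In the terminology of Gabriel (1969), such an analysis is not consonant.

This problem motivated the PST of Vandekar, Reiss and Shinohara (2017). They project the $p$ scores onto a subspace $\mathbb L$ of dimension $r$ and test the global null on $r$ degrees of freedom. They then localize signal by comparing each standardized projected score with the upper $\alpha$ quantile of the maximum. They argue informally that, because the two steps share their degrees of freedom, the results will agree closely. The subspace is left to the investigator, so it is natural to ask how much agreement the best subspace can deliver.

Geometrically, the PST accepts on a ball in $\mathbb R^r$, and the *post hoc* step finds nothing on a polytope with at most $2p$ facets. Several lines of work bear on this comparison. Quadratic and maximum statistics are known to be asymptotically independent under weak dependence (Xu et al., 2016; Feng et al., 2022), but projected scores have a singular covariance and can be arbitrarily correlated. Zhang (2017) considered independent uniformly distributed facet normals. He showed that the maximum has a normal-plus-Gumbel limit when $r\asymp\log^2p$, and this is the limit law that appears below. Hoehner and Kur (2025) proved that random antipodal caps are asymptotically optimal for a related partial covering problem when $\log p=o(\sqrt r)$, and explain why their method stops at that scale. Vijaykumar (2026) bounds the density of an arbitrary centered Gaussian maximum at $t>0$ by $4\log p/t$.

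The closest result is that of De, Nadimpalli and Servedio (2023). They showed that $2^{\Theta(\sqrt r)}$ facets are necessary and sufficient to approximate the ball of Gaussian measure $1/2$ to a small constant error. Their construction adapts the random polytopes of Nazarov (2003). Their bounds do not identify the constant in the exponent, or show that random polytopes are optimal beyond its order.

Here, we obtain the exact trade-off for $\log p=o(r)$. We show that no arrangement of facets asymptotically improves on a random one, and that a suitable subspace realizes this optimum whatever the covariance of the scores. For larger $p$ our upper and lower bounds differ by a factor below $1.34$, and we leave the exact constant open. We also prove a nonasymptotic bound, which we evaluate at the thresholds that Vandekar et al. report for the Alzheimer's Disease Neuroimaging Initiative (ADNI) data.

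Throughout, $\alpha\in(0,1)$ is fixed and $|\cdot|$ is the Euclidean norm. We write $\phi$, $\Phi$ and $z_\alpha$ for the standard normal density, distribution function and upper $\alpha$ quantile. The variables $W$ and $G$ are independent, with $W\sim N(0,1)$ and $\mathbb P(G\le x)=\exp(-e^{-x})$. Limits are taken as $r\to\infty$ unless stated otherwise.

## 2 Agreement Between the PST and *Post Hoc* Inference

Section 2.1 defines the discordance of a subspace and bounds it in finite dimensions. Section 2.2 gives its optimal value as $r\to\infty$, and Section 2.3 states the geometric counterpart.

### 2.1 Agreement for finite $r$ and $p$

We work in the model in which the PST and its *post hoc* threshold are calibrated. The score vector is $S\sim N_p(\mu,\Omega)$, with $\Omega$ known and of rank at least $r$. The global null is $\mu=0$.

Let the columns of the $p\times r$ matrix $Q$ be any basis of $\mathbb L$. We consider only subspaces for which $V=Q^T\Omega Q$ is invertible, as the PST requires. Put
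$$Z=V^{-1/2}Q^TS\sim N_r(\vartheta,I),\qquad \vartheta=V^{-1/2}Q^T\mu .$$
The PST statistic is $R=|Z|^2$, with noncentrality $|\vartheta|^2$. The test rejects when $R>\rho^2$, the upper $\alpha$ quantile of $\chi^2_r$.

The projected scores are $P_{\mathbb L}S=Q(Q^TQ)^{-1}V^{1/2}Z$. After standardization, the $j$th is $\langle u_j,Z\rangle$, where
$$u_j=\frac{V^{1/2}(Q^TQ)^{-1}q_j}{|V^{1/2}(Q^TQ)^{-1}q_j|}\tag{1}$$
and $q_j^T$ is the $j$th row of $Q$. Locations with $q_j=0$ are omitted. The $u_j$ span $\mathbb R^r$. Let $M=\max_j|\langle u_j,Z\rangle|$, and define $c$ by $\mathbb P_0(M>c)=\alpha$. The *post hoc* step makes a discovery exactly when $M>c$.

**Definition 2.1.** The *discordance* of $\mathbb L$ is
$$D(\mathbb L)=\mathbb P_0(M\le c\mid R>\rho^2)=\mathbb P_0(R\le\rho^2\mid M>c).$$
We write $D^*$ for its infimum over subspaces of dimension $r$, with $\Omega$ held fixed.

The two expressions are equal because both tests have size $\alpha$. Identical decisions give $D=0$, and independent decisions give $D=1-\alpha$.

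**Theorem 2.2.** *For all $p\ge r\ge2$, all $\Omega$ and all $\mathbb L$,*
$$\mathbb P\big(\chi^2_{r+1}\le\rho^2-c^2\big)\le D(\mathbb L)\le1-\alpha .$$

The proof is given in Appendix A.2. The theorem puts the two aims of projection, a low threshold and close agreement, in conflict. By the central limit theorem, $D\le\delta$ for a fixed $\delta\in(0,1-\alpha)$ forces $c^2\ge(z_\alpha+z_\delta-o(1))\sqrt{2r}$. This is a Bonferroni threshold for a number of tests exponential in $\sqrt r$.

Conversely, $D\to1-\alpha$ whenever $c^2=o(\sqrt r)$. This covers three cases.

1. For any basis, the union bound gives $c^2\le2\log(p/\alpha)$, so $\log p=o(\sqrt r)$ suffices.
2. For indicators of $r$ disjoint regions there are at most $r$ distinct $u_j$, so $c^2\le2\log(r/\alpha)$ for every $p$.
3. Suppose the locations lie in a fixed bounded subset of $\mathbb R^3$, and $u_j$ is an $L$-Lipschitz function of location with $L\ge1$. A net of $O(L^3r^3)$ locations determines $M$ to within $|Z|/r$, so $c^2=O(\log(Lr))$. If $\log L=o(\sqrt r)$, no refinement of the grid helps.

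### 2.2 The best agreement as $r\to\infty$

The optimum depends on $p$ and $r$ through
$$\nu=r\big(p^{2/(r-1)}-1\big),\qquad \kappa=\nu/\sqrt{2r}.\tag{2}$$
We always have $\nu\ge2\log p$. If $\log p=o(r)$, then $\nu\sim2\log p$ and $\kappa\sim\sqrt{2/r}\,\log p$.

Let $t_\kappa$ be the upper $\alpha$ quantile of $\kappa W+G$, and define
$$d(\kappa)=\mathbb P(\kappa W+G\le t_\kappa\mid W>z_\alpha).$$
This function is positive and continuous, with $d(0)=1-\alpha$. Let $\gamma=\mathbb EG$ be Euler's constant. Appendix A.1 shows that, as $\kappa\to\infty$,
$$d(\kappa)\sim\frac{g\,\phi(z_\alpha)}{\alpha\kappa},\qquad g=\mathbb E(G-\gamma)_+=\int_{e^{-\gamma}}^\infty\frac{e^{-t}}t\,dt=0.4915\ldots\tag{3}$$

**Theorem 2.3.** *Let $r\to\infty$, with any sequence $p\ge r$ and any covariances $\Omega$ of rank at least $r$.*

*(a) If $\log p=o(r)$, then $D^*/d(\kappa)\to1$.*

*(b) With no further restriction on $p$,*
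$$0.748<\frac1{eg}\le\liminf\frac{D^*}{d(\kappa)}\le\limsup\frac{D^*}{d(\kappa)}\le1 .$$

*In particular, $D^*\to0$ if and only if $r=o(\log^2p)$.*

The proof is given in Appendix A.5. Part (a) has vanishing relative error, so it also gives the exact rate at which $D^*$ tends to zero when $\sqrt r\ll\log p\ll r$. Its lower bound does not use the fact that the $u_j$ have unit length. It therefore applies to any size-$\alpha$ rule that compares the absolute projected scores with fixed location-specific thresholds.

### 2.3 Approximating the ball

Dropping the constraint on the size gives a sharp form of the result of De, Nadimpalli and Servedio (2023).

**Corollary 2.4.** *Let $\mathbb B\subset\mathbb R^r$ be the centered ball of radius $\sqrt r$, and let $Z\sim N_r(0,I)$. Suppose $\sqrt{2/r}\,\log N\to\kappa_*\in(0,\infty)$. As $K$ ranges over polytopes that have at most $N$ facets and contain the origin in their interior,*
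$$\inf_K\mathbb P(Z\in K\triangle\mathbb B)\longrightarrow\inf_{t\in\mathbb R}\mathbb P\big(\{\kappa_*W+G>t\}\triangle\{W>0\}\big).$$

The proof is given in Appendix A.6.

## 3 Constructing an Optimal Subspace $\mathbb L$

The directions (1) cannot be prescribed freely, because they depend on $\Omega$ through $V$. We start from a random basis and adjust it along the leading eigenvectors of $\Omega$ so that $V$ becomes a multiple of the identity.

Let $\omega_1\ge\dots\ge\omega_r>0$ be the leading eigenvalues of $\Omega$, and let the columns of $U$ be corresponding orthonormal eigenvectors. Put $\Sigma=\operatorname{diag}(\omega_1,\dots,\omega_r)$ and $\Omega'=\Omega-U\Sigma U^T$. The construction has three steps.

1. Draw independent uniform unit vectors $v_1,\dots,v_p\in\mathbb R^r$, and let them be the rows of $\Gamma$.
2. Compute $C=\Gamma^T\Omega'\Gamma$ and $b=\|C\|+\omega_r$, where $\|\cdot\|$ is the operator norm.
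3. Take $\mathbb L$ to be the column space of
$$Q=(I-UU^T)\Gamma+U\Sigma^{-1/2}(bI-C)^{1/2}.\tag{4}$$

Then $V=C+(bI-C)=bI$, which is invertible. The threshold $c$ and the discordance are computed with $\mathbb L$ held fixed.

**Theorem 3.1.** *Let $r\to\infty$ and $\log r=o(\log p)$, and let $\Omega$ have rank at least $r$. The subspace (4) satisfies $D(\mathbb L)/d(\kappa)\to1$ in probability.*

The proof is given in Appendix A.4.

## 4 The Power of *Post Hoc* Inference

Under an alternative, the question is whether a signal that the PST detects will produce at least one discovery. We index alternatives by the noncentrality of the PST and, for fixed $\eta>0$, define
$$\Pi_\eta(\mathbb L)=\inf\big\{\mathbb P_\mu(M>c):\ |\vartheta|^2\ge\eta r/\log p\big\}.$$

**Theorem 4.1.** *Let $r\to\infty$, $p\ge r$ and $\kappa\to\kappa_*\in[0,\infty)$, and let $\Omega$ have rank at least $r$. Then*
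$$\limsup\ \sup_{\mathbb L}\Pi_\eta(\mathbb L)\le\mathbb P(\kappa_*W+G+\eta>t_{\kappa_*}).$$
*If also $\log r=o(\log p)$, which is automatic when $\kappa_*>0$, then for the subspace (4), $\Pi_\eta(\mathbb L)$ converges in probability to the right-hand side.*

The proof is given in Appendix A.7. Over the same alternatives, the worst-case power of the PST tends to $\Phi(\eta/\kappa_*-z_\alpha)$, read as $1$ when $\kappa_*=0$.

When $\kappa_*=0$ the bound equals $1-(1-\alpha)^{\exp(\eta)}$. The *post hoc* step then needs noncentrality of order $r/\log p$, whereas order $\sqrt r$ suffices for the PST. Letting $\eta\to0$ slowly shows that, if $\log p=o(\sqrt r)$, every subspace has alternatives under which the PST rejects with probability tending to one while the probability of any discovery is at most $\alpha+o(1)$.

## 5 The ADNI Analysis Revisited

Theorem 2.2 involves only $r$, $c$ and $\alpha$. It can therefore be evaluated from Table 2 of Vandekar et al. (2017), where $p=18{,}715$ and $\alpha=0.05$. We take the printed thresholds at face value and treat each basis and covariance estimate as fixed.

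| Basis | $r$ | $c$ | $\rho^2-c^2$ | Lower bound on $D$ |
|---|---|---|---|---|
| Adaptive PCA | 7 | 3.2 | 3.8 | 0.12 |
| PCA | 10 | 3.4 | 6.7 | 0.18 |
| PCA | 20 | 3.7 | 17.7 | 0.33 |
| PCA | 50 | 4.0 | 51.5 | 0.54 |
| Anatomical | 148 | 3.4 | 165.8 | 0.83 |

Table 1: Lower bounds, rounded down, on the null probability that a PST rejection comes with no significant vertex. Independent decisions would give 0.95.

For the anatomical basis, the two decisions are already close to independent under the null. This does not affect the size of either test, or the associations reported in that study.

## 6 Discussion

For Gaussian scores, sharing degrees of freedom does not by itself make a global test and a localizing test agree. As $r$ grows, agreement is attainable precisely when $r=o(\log^2p)$, and the covariance has no effect on this boundary. The results support keeping $r$ small when the two steps are to be read together.

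There are several limitations. First, we treat the covariance as known and the subspace as independent of the scores. We do not address the sample size needed for the Gaussian model to be accurate when $r$ grows. Second, the subspace (4) is only a benchmark. It ignores anatomy and may capture little of a given signal. Third, the exact constant in Theorem 2.3 remains open when $\log p$ is of order $r$ or larger.

## Appendix A

### A.1 Theoretical framework

Under the null, $\Theta=Z/|Z|$ is uniform on the sphere and independent of $R$. Thus $M=\sqrt R\,H$, where $H=\max_j|\langle u_j,\Theta\rangle|$. Let $\sigma(h)=\mathbb P(|\Theta_1|>h)$. The density of $|\Theta_1|$ on $(0,1)$ is $f(h)=a_r(1-h^2)^{(r-3)/2}$, with $a_r\asymp\sqrt r$.

The first lemma uses a standard monotonicity property of Voronoi cells. Chernozhukov, Chetverikov and Kato (2015) use its Gaussian analogue.

**Lemma A.1.** *The ratio $\mathbb P(H>h)/\sigma(h)$ is nondecreasing on $[0,1)$ and is at most $p$.*

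*Proof.* Let $e_1,\dots,e_n$ be the distinct vectors among the $\pm u_j$, so that $n\le2p$. Almost surely, a unique $i$ maximizes $\langle e_i,\Theta\rangle$. Write $\Theta=he_i+\sqrt{1-h^2}\,w$, where $w$ is uniform on the unit sphere of $e_i^\perp$ and independent of $h$. The index $i$ is a maximizer exactly when
$$\frac{h}{\sqrt{1-h^2}}\big(1-\langle e_i,e_l\rangle\big)\ge\langle w,e_l\rangle\quad\text{for all }l.$$
This condition is preserved when $h$ increases. Summing over $i$, the density of $H$ is $\psi f$, where $\psi$ is nondecreasing and $\psi\le n/2$. The ratio in the lemma equals $\mathbb E\{\psi(|\Theta_1|)\mid|\Theta_1|>h\}$, which has both stated properties. ∎

Define $h_0$ by $p\sigma(h_0)=1$, and put $h_x=h_0e^{x/\nu}$ and $\Lambda(x)=p\sigma(h_x)$. The next lemma collects estimates for spherical caps; compare Zhang (2017).

**Lemma A.2.** *Let $r\to\infty$ and $p\ge r$. Then $rh_0^2\to\infty$ and $rh_0^2/(1-h_0^2)\sim\nu$. The function $\log\Lambda$ is concave, and $\Lambda(x)\to e^{-x}$ locally uniformly. For large $r$,*
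$$\Lambda(x)\le e^{-x/2}\ \ (x\ge1),\qquad\Lambda(-x)\ge x/2\ \ (0\le x\le\nu).\tag{A1}$$

*Proof.* Since $\sqrt r\,\Theta_1$ is asymptotically standard normal and $\sigma(h_0)\to0$, we have $rh_0^2\to\infty$. Whenever $rh^2\to\infty$,
$$\frac{(1-h^2)f(h)}h=\int_h^1(r-2+y^{-2})f(y)\,dy\sim r\sigma(h),\tag{A2}$$
where the equality is checked by differentiation. Taking logarithms at $h_0$ gives
$$-\log(1-h_0^2)=\frac{2}{r-1}\big\{\log p-\log(\sqrt r\,h_0)+O(1)\big\}.$$
In particular, $rh_0^2\le\min(r,4\log p)$ for large $r$. With $\ell=2\log p/(r-1)$, the right-hand side is therefore $\ell-o(\min(1,\ell))$. Hence $h_0^2/(1-h_0^2)\sim e^\ell-1=\nu/r$.

For bounded $x$ we have $h_x^2-h_0^2=O(h_0^2/\nu)=O((1-h_0^2)/r)$, so $rh_x^2/(1-h_x^2)\sim\nu$ as well. By (A2),
$$-(\log\Lambda)'(x)=\frac{h_xf(h_x)}{\nu\sigma(h_x)}\to1$$
locally uniformly. Since $\Lambda(0)=1$, this gives $\Lambda(x)\to e^{-x}$.

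For $r\ge3$, $f$ is log-concave, so $\log\sigma$ is concave and nonincreasing. As $h_x$ is convex in $x$, $\log\Lambda$ is concave. Thus $\log\Lambda(x)\le x\log\Lambda(1)$ for $x\ge1$, which gives the first bound in (A1). Because $f$ is nonincreasing,
$$\Lambda(-x)\ge pf(h_0)(h_0-h_{-x})=(1+o(1))\,\nu(1-e^{-x/\nu}),$$
which gives the second. ∎

Let $W_r=\sqrt{r/2}\,\log(R/r)$ and $z_r=\sqrt{r/2}\,\log(\rho^2/r)$. The null density $\phi_r$ of $W_r$ has its mode at zero, and by Stirling's formula it converges to $\phi$ locally uniformly. It is therefore uniformly bounded, $W_r\to W$ in total variation, and $z_r\to z_\alpha$.

Let $X=\nu\log(H/h_0)$, and let $F$ be its null distribution function for the given $\mathbb L$. Then
$$\nu\log\{M/(\sqrt r\,h_0)\}=\kappa W_r+X,\tag{A3}$$
and the two summands are independent under the null. Define
$$I_-(m)=\int_0^\infty F(m-x)\,\phi_r(z_r+x/\kappa)\,dx,\qquad I_+(m)=\int_0^\infty\{1-F(m+x)\}\,\phi_r(z_r-x/\kappa)\,dx .$$
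With $m_c=\nu\log\{c/(\rho h_0)\}$, the event $M>c$ is $\kappa(W_r-z_r)+X>m_c$. The two expressions in Definition 2.1 become
$$\kappa\alpha D=I_-(m_c)=I_+(m_c).\tag{A4}$$
Since $I_-$ is nondecreasing and $I_+$ is nonincreasing,
$$\kappa\alpha D\ \text{ lies between }\ I_-(\gamma)\ \text{ and }\ I_+(\gamma).\tag{A5}$$
The same statements hold for $d(\kappa)$, with $(X,\phi_r,z_r)$ replaced by $(G,\phi,z_\alpha)$. In that case both integrals in (A5) tend to $g\phi(z_\alpha)$ as $\kappa\to\infty$, by dominated convergence. This proves (3).

### A.2 Proof of Theorem 2.2

Given $M>c$, the density of $R$ at $y>c^2$ is proportional to the $\chi^2_r$ density times $\mathbb P(H>c/\sqrt y)$. This factor is nondecreasing in $y$. Hence $\mathbb P_0(R>\rho^2\mid M>c)\ge\alpha$, which is the upper bound.

Given $|Z_1|>c$, the corresponding factor is $\sigma(c/\sqrt y)$. By Lemma A.1, the ratio of the first factor to the second is nonincreasing in $y$. So $R$ is stochastically smaller given $M>c$ than given $|Z_1|>c$.

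Given $|Z_1|>c$, the variable $Z_1^2-c^2$ has density proportional to $(c^2+y)^{-1/2}e^{-y/2}$ on $y>0$. It is therefore stochastically smaller than $\chi^2_2$. The other coordinates contribute an independent $\chi^2_{r-1}$ variable. Consequently,
$$D=\mathbb P_0(R\le\rho^2\mid M>c)\ge\mathbb P(c^2+\chi^2_{r+1}\le\rho^2).\qquad∎$$

### A.3 The angular variation of a polytope

By (A3), the two tests disagree because of the noise $X$. The sharp lower bounds require that this noise be at least as dispersed as $G$. We use the dissection that Rogers (1958) introduced for sphere packing, together with Rényi's (1953) representation of exponential order statistics. The spacings $s_l$ below resemble those between lasso knots in Lockhart et al. (2014).

Write $\|z\|_K=\inf\{t>0:z\in tK\}$. Call the law of $G+Y$, with $Y$ independent of $G$, a *Gumbel mixture*. Its distribution function is 1-Lipschitz. The class of such laws is closed under mixing and under adding independent variables.

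**Lemma A.3.** *Let $r\to\infty$, and let $\nu=o(r)$ be any positive sequence. Let $K\subset\mathbb R^r$ be a polytope with $N\le2e^{\nu/2}$ facets and with the origin in its interior. Then the Kolmogorov distance from the law of $\nu\log\|\Theta\|_K$ to the class of Gumbel mixtures tends to zero.*

*Proof.* Since $N>r$, we have $\nu\to\infty$. Fix an integer $k\ge1$ and a number $A>0$, on which implied constants may depend. Let $Z\sim N_r(0,I)$ and $\Theta=Z/|Z|$.

*Step 1: the dissection.* For each nonempty proper face $\mathcal F$ of $K$, let $x_{\mathcal F}$ be its point nearest the origin. Then
$$\langle x_{\mathcal F},x\rangle\ge|x_{\mathcal F}|^2>0\qquad(x\in\mathcal F).$$
A face of positive dimension is the union of the pyramids with apex $x_{\mathcal F}$ over those of its facets that do not contain $x_{\mathcal F}$. These pyramids overlap only on their boundaries.

Apply this $k$ times, starting from the facets of $K$. Up to null sets, $\mathbb R^r$ is partitioned into cones indexed by chains $\mathcal F_1\supset\dots\supset\mathcal F_{k+1}$. Here $\dim\mathcal F_l=r-l$, and $x_l=x_{\mathcal F_l}$ does not lie in $\mathcal F_{l+1}$. Each cone has linear coordinates $(\Delta,y)$ given by
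$$z=\sum_{l=1}^k\Delta_lx_l+y,\qquad\Delta_l>0,\quad y\in\operatorname{cone}(\mathcal F_{k+1}).$$
Put $\lambda_{k+1}=\|y\|_K$ and $\lambda_l=\lambda_{l+1}+\Delta_l$, so that $\lambda_1=\|z\|_K$. The points $x_l,\dots,x_k$ and $y/\lambda_{k+1}$ lie in $\mathcal F_l$, and $\langle x_i,x_l\rangle>0$ for $i<l$. Hence
$$\langle x_l,z\rangle\ge\lambda_l|x_l|^2>0.\tag{A6}$$

*Step 2: typical points.* Call $z$ *good* if $|z|^2\ge r/2$ and, for all $l\le k$,
$$\langle x_l,z\rangle\le\sqrt{l\nu}\,|x_l|,\qquad\Delta_l\langle x_l,z\rangle\le\sqrt\nu .\tag{A7}$$
Every face of dimension $r-l$ is an intersection of $l$ facets. So the first condition in (A7) fails for $Z$ with probability at most
$$\sum_{l\le k}\binom Nl\nu^{-1/2}e^{-l\nu/2}\le e^2\nu^{-1/2}.$$
Given the chain and the other coordinates, $\Delta_l$ has density proportional to $e^{-|z|^2/2}$ on $(0,\infty)$. Integration by parts gives $\mathbb E\{\Delta_l\langle x_l,Z\rangle\}=1$. By (A6) and Markov's inequality, the second condition fails with probability at most $k\nu^{-1/2}$.

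Thus $Z$ is good with probability tending to one. At a good point, (A6) and (A7) give
$$\lambda_l|x_l|\le\sqrt{l\nu},\qquad0\le\lambda_l\langle x_l,z\rangle\le l\nu.\tag{A8}$$

*Step 3: the local density.* Let $s_l=\nu\log(\lambda_l/\lambda_{l+1})$, so that
$$\nu\log\|z\|_K=\nu\log\lambda_{k+1}+s_1+\dots+s_k .$$
Condition on the chain, on $y$, and on the integers $\lfloor s_l/A\rfloor$. Then $s$ ranges over a cube of side $A$, with density proportional to $e^{-|z|^2/2}\prod_{l\le k}\lambda_l$.

Let $z^0$ be a conditionally independent copy of $Z$, and condition on it as well. This leaves the conditional law of $Z$ unchanged, and $z^0$ is good with probability tending to one. Suppose that it is good, and mark its coordinates with a superscript $0$.

Write $s=s^0+t$, where $|t_l|\le A$, and let $\tau_l=(t_l+\dots+t_k)/\nu$. Then $\lambda_l=\lambda_l^0e^{\tau_l}$ and
$$z-z^0=\sum_{l\le k}(e^{\tau_l}-1)w_l,\qquad w_l=\lambda_l^0(x_l-x_{l-1}),\quad x_0=0 .$$
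By (A8) and the monotonicity of the $\lambda_l^0$, we have $|w_l|=O(\sqrt\nu)$ and $\langle w_l,z^0\rangle=O(\nu)$. Also,
$$w_1+\dots+w_l=\lambda_l^0x_l+\sum_{i<l}\Delta_i^0x_i .$$
Since $\tau_l=O(1/\nu)$, expanding the square and using (A7) gives
$$\frac{|z|^2-|z^0|^2}2=\sum_l\tau_l\langle w_l,z^0\rangle+O(\nu^{-1})=\sum_l\beta_lt_l+O(\nu^{-1/2}),\tag{A9}$$
where $\beta_l=\lambda_l^0\langle x_l,z^0\rangle/\nu\in[0,l]$.

The factor $\prod_l\lambda_l$ is constant over the cube up to a factor $1+O(1/\nu)$. Therefore, up to $O(\nu^{-1/2})$ in total variation, the $s_l$ are independent, with densities proportional to $e^{-\beta_ls_l}$ on intervals of length $A$. By (A9) and $|z^0|^2\ge r/2$, the quantity $\nu\log|z|$ varies over the cube by $O(\nu/r)=o(1)$.

*Step 4: extracting exponential variables.* Let $\psi$ be the probability density proportional to $e^{-\beta x}$ on $[0,A]$, where $0\le\beta\le l$. Convolve the exponential density of rate $l$ with the nonnegative measure
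$$\frac{\psi(0)}l\,\delta_0+\Big(1-\frac\beta l\Big)\psi(x)\,dx .$$
The result equals $\psi$ on $[0,A]$ and $\psi(A)e^{-l(x-A)}$ beyond $A$. Its excess mass is $\psi(A)/l\le1/A$. After normalizing, $\psi$ is within $1/A$ in total variation of the law of $E_l/l$ plus an independent variable, where $E_l$ is standard exponential.

For independent $E_l$, the sum $\sum_{l\le k}E_l/l$ has distribution function $(1-e^{-x})_+^k$ (Rényi, 1953). Its Kolmogorov distance $\varepsilon_k$ from $G+\log k$ tends to zero as $k\to\infty$.

It follows that, for good $z^0$, the conditional law of $\nu\log\|Z\|_K-\nu\log|Z|$ is within $\varepsilon_k+k/A+o(1)$ of a Gumbel mixture. Averaging over $z^0$ gives the same bound for the law of $\nu\log\|\Theta\|_K$. Let $r\to\infty$, then $A\to\infty$, and then $k\to\infty$. ∎

### A.4 Proof of Theorem 3.1

The assumptions give $r=p^{o(1)}$ and $\nu=p^{o(1)}$.

*Step 1: most $u_j$ are close to $v_j$.* The matrix $\mathbb EC$ is a multiple of the identity, and
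$$C-\mathbb EC=\sum_j\Omega'_{jj}(v_jv_j^T-I/r)+\sum_{j<l}\Omega'_{jl}(v_jv_l^T+v_lv_j^T).$$
The summands are uncorrelated in the Frobenius inner product, so
$$\mathbb E\|C-\mathbb EC\|_F^2\le2\|\Omega'\|_F^2\le2p\,\omega_r^2 .$$
Hence $\|bI-C\|\le\omega_r+2\|C-\mathbb EC\|=O_P(\omega_r\sqrt p)$. Since $\mathbb E\|U^T\Gamma\|_F^2=r$, formula (4) gives
$$\|Q-\Gamma\|_F^2=O_P(r\sqrt p).$$
Also $\|\Gamma^T\Gamma-(p/r)I\|=O_P(\sqrt p)$, and so $\|(r/p)Q^TQ-I\|=O_P(rp^{-1/4})$.

The number of rows with $|q_j-v_j|>p^{-1/9}$ is $O_P(rp^{13/18})$. Because $V=bI$, formula (1) shows that the following event $\mathcal E$ has probability tending to one:
$$|u_j-v_j|\le p^{-1/10}\quad\text{for all but at most }p^{3/4}\text{ exceptional indices }j.$$

*Step 2: the limit of $F$.* Define $F^v$ as $F$, with the $v_j$ in place of the $u_j$. For fixed $x$,
$$\mathbb EF^v(x)=\{1-\Lambda(x)/p\}^p\to\exp(-e^{-x}).$$
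Changing one $v_j$ changes $F^v(x)$ by at most $\Lambda(x)/p$. By the Efron–Stein inequality, its variance is at most $\Lambda(x)^2/p\to0$.

For fixed $\varepsilon>0$ and large $r$, Lemma A.2 gives
$$h_{x+\varepsilon}-h_x\ge\frac{\varepsilon h_0}{e\nu}\ge p^{-1/10}\qquad(x\ge-\nu).\tag{A10}$$
On $\mathcal E$, a union bound over the exceptional indices now gives, for fixed $x$,
$$F^v(x-\varepsilon)-o(1)\le F(x)\le F^v(x+\varepsilon)+o(1).$$
Thus $F(x)\to\exp(-e^{-x})$ in probability, and by monotonicity the convergence is uniform in $x$.

By passing to subsequences, assume $\kappa\to\kappa_*\in[0,\infty]$. If $\kappa_*<\infty$, then (A3) gives
$$\nu\log\{c/(\sqrt r\,h_0)\}\xrightarrow{P}t_{\kappa_*}\tag{A11}$$
and $D\to d(\kappa_*)$ in probability, as required.

*Step 3: the tails when $\kappa\to\infty$.* By (3) and (A5), it suffices to show that $I_\pm(\gamma)\to g\phi(z_\alpha)$ in probability. For $I_+$, this follows from Step 2, the bound $1-F\le\Lambda$, and (A1).

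For $I_-$, take $-\nu\le x\le-1$ and count the indices with $|\langle v_j,\Theta\rangle|>h_{x+1}$. Averaged over $\Gamma$, this count is binomial with mean $\Lambda(x+1)$. Given $\Gamma\in\mathcal E$, the exceptional indices contribute at most $p^{-1/4}\Lambda(x+1)$ in expectation.

If $X\le x$, then by (A10) only exceptional indices are counted. So either the whole count is at most $\Lambda(x+1)/2$, or the exceptional count exceeds that value. The Chernoff and Markov inequalities, with (A1), give
$$\mathbb E\{F(x)1_{\mathcal E}\}\le e^{-\Lambda(x+1)/8}+2p^{-1/4}\le e^{(x+1)/16}+2p^{-1/4}.$$

On $\mathcal E$, the part of $I_-(\gamma)$ over $[B,\nu]$ therefore has expectation $O(e^{-B/16}+\nu p^{-1/4})$ for $B\ge2$. The part over $(\nu,\infty)$ is at most $\kappa F(\gamma-\nu)$, whose expectation on $\mathcal E$ is $O(\nu e^{-\nu/16}+\nu p^{-1/4})=o(1)$. Step 2 gives the limit of the part over $[0,B]$. Letting $B\to\infty$ completes the proof. ∎

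### A.5 Proof of Theorem 2.3

By passing to subsequences, assume $\kappa\to\kappa_*\in[0,\infty]$.

*Upper bound.* If $\kappa_*=0$, Theorem 2.2 gives $D^*\le1-\alpha=d(0)$. If $\kappa_*>0$, then $\log p$ is at least of order $\sqrt r$, and Theorem 3.1 applies.

For the lower bounds, take any sequence of subspaces. The polytope $K=\{z:\max_j|\langle u_j,z\rangle|\le1\}$ has at most $2p\le2e^{\nu/2}$ facets, and $H=\|\Theta\|_K$. Lemma A.3 therefore applies to $X$ whenever $\log p=o(r)$.

*Lower bound when $\kappa_*<\infty$.* Here $\log p=o(r)$ automatically. Put $T=\kappa_*W+G$. By (A3) and Lemma A.3, there are variables $Y=Y_r$, independent of $(W,G)$, such that
$$\mathbb P(T+Y>0)=\alpha+o(1),\qquad\alpha(1-D)=\mathbb P(T+Y>0,\ W>z_\alpha)+o(1).\tag{A12}$$
The event $\{T+Y>0\}$ is a randomized test based on $T$. The Gumbel density is log-concave, so the law of $T$ given $W=w$ has monotone likelihood ratio in $w$. Hence
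$$t\mapsto\mathbb P(W>z\mid T=t)\ \text{ is nondecreasing for every }z.\tag{A13}$$
By the Neyman–Pearson lemma, the last probability in (A12) is at most $\mathbb P(T>t_{\kappa_*},W>z_\alpha)+o(1)$. Thus $D\ge d(\kappa_*)-o(1)$.

*Lower bound when $\kappa_*=\infty$.* For fixed $B$, put
$$J_-=\int_0^BF(m_c-x)\,dx,\qquad J_+=\int_0^B\{1-F(m_c+x)\}\,dx .$$
By (3) and (A4),
$$D/d(\kappa)\ge\max(J_-,J_+)/g-o(1).\tag{A14}$$

Suppose first that $\log p=o(r)$. Let $\theta=\mathbb P(G\le\gamma)$ and
$$\ell_B(y)=\mathbb E\big[\theta\min\{(G-y)_+,B\}+(1-\theta)\min\{(y-G)_+,B\}\big].$$
Lemma A.3 gives
$$\max(J_-,J_+)\ge\theta J_++(1-\theta)J_-\ge\inf_y\ell_B(y)-o(1).$$
As $B\to\infty$, $\ell_B$ increases to $\ell_\infty$ locally uniformly. Moreover, $\ell_B(y)\ge1$ once $B$ and $|y|$ both exceed an absolute constant. Thus $\inf\ell_B\to\inf\ell_\infty$. Since $\ell_\infty'(y)=\mathbb P(G\le y)-\theta$, this infimum is $\ell_\infty(\gamma)=g$. With (A14), this proves (a).

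Now let $p$ be unrestricted. If $m_c\to\infty$ along a subsequence, the bound $1-F\le\Lambda$ gives $J_-\to B$, which suffices. Otherwise, we may assume that $m_c$ is bounded above and that $1-F(m_c)\to a$. For fixed $x\ge0$, the concavity and convergence of $\log\Lambda$ give
$$\frac{\Lambda(m_c+x)}{\Lambda(m_c)}\ge e^{-x}-o(1),\qquad\frac{\Lambda(m_c-x)}{\Lambda(m_c)}\le e^x+o(1).$$
By Lemma A.1, $(1-F)/\Lambda$ is nondecreasing. Fatou's lemma then gives
$$\liminf J_+\ge a(1-e^{-B}),\qquad\liminf J_-\ge\int_0^B(1-ae^x)_+\,dx .$$
If $a\ge1/e$, the first bound tends to at least $1/e$ as $B\to\infty$. If $a\le1/e$, the second is at least $\int_0^1(1-e^{x-1})\,dx=1/e$ for $B\ge1$. With (A14), this proves (b).

Finally, $d(\kappa)\to0$ exactly when $\kappa\to\infty$. By (2), this is equivalent to $r=o(\log^2p)$. ∎

### A.6 Proof of Corollary 2.4

The event $Z\notin\mathbb B$ is $\{W_r>0\}$. Apply Lemma A.3 with $\nu=2\log N$ to any sequence of polytopes in the stated class. As in (A12),
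$$\mathbb P(Z\in K\triangle\mathbb B)=\mathbb P\big(\{T+Y>0\}\triangle\{W>0\}\big)+o(1).$$
By (A13), the Bayes rule for predicting $\{W>0\}$ from $T$ is a threshold rule, possibly with an infinite threshold. This gives the lower bound.

For the upper bound, take $p=\lfloor N/2\rfloor$ and $K=\{z:\max_j|\langle v_j,z\rangle|\le\sqrt r\,h_t\}$. By (A3) and the convergence of $F^v$ in Appendix A.4, the error converges in probability to $\mathbb P(\{T>t\}\triangle\{W>0\})$. ∎

### A.7 Proof of Theorem 4.1

Here $\nu\sim2\log p=O(\sqrt r)$ and $rh_0^2\sim\nu$. Let $a^2=\eta r/\log p$. If $|\vartheta|=a$, write $Z=\vartheta+Z'$. Then $R=a^2+|Z'|^2+O_P(a)$, so
$$\tfrac\nu2\log(R/r)\xrightarrow{L}\kappa_*W+\eta.\tag{A15}$$

*Upper bound.* The map $\mu\mapsto\vartheta$ is onto $\mathbb R^r$, so we may draw $\vartheta$ uniformly from the sphere of radius $a$. Then $Z$ is rotation invariant. Hence $X$ keeps its null law and is independent of $R$. By (A3) and (A15), the average power is $\mathbb P(T+\eta+Y>0)+o(1)$, with $Y$ as in (A12).

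The density of $T$ is log-concave, so its shifts have monotone likelihood ratio. The Neyman–Pearson lemma bounds the average power by $\mathbb P(T+\eta>t_{\kappa_*})+o(1)$. The infimum $\Pi_\eta$ is at most this average.

*Attainment.* The set $\{M\le c\}$ is convex and symmetric, so its probability is nonincreasing as $\vartheta$ moves outward along a ray (Anderson, 1955). It therefore suffices to treat $|\vartheta|=a$.

Fix $\varepsilon>0$. Put $t=t_{\kappa_*}+\varepsilon$ and $c_1=\sqrt r\,h_t$, so that $c_1^2\sim2\log p$. By (A11), $c_1-c\ge rp^{-1/10}$ with probability tending to one. For fixed $\vartheta$, define a function of $\Gamma$ by
$$\Psi(\vartheta)=\mathbb P_\vartheta\big(|\langle v_j,Z\rangle|\le c_1\text{ for every }j\text{ with }|\langle v_j,\vartheta\rangle|\le1\ \big|\ \Gamma\big).$$
Each constraint in this event fails with probability at most $e^{-(c_1-1)^2/2}$, which is at most $p^{-4/5}$ for large $r$. Using the event $\mathcal E$, we find that with probability tending to one, for all $|\vartheta|=a$,
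$$\mathbb P_\vartheta(M\le c)\le\Psi(\vartheta)+p^{3/4-4/5}+\mathbb P_\vartheta(|Z|>r)=\Psi(\vartheta)+o(1).\tag{A16}$$

By rotation invariance, $\mathbb E\Psi(\vartheta)$ is the same for all $|\vartheta|=a$. It equals $\mathbb E\{1-\pi(Z)\}^p$, where, for an independent uniform unit vector $v$,
$$\pi(Z)=\mathbb P\big(|\langle v,Z\rangle|>c_1,\ |\langle v,\vartheta\rangle|\le1\ \big|\ Z\big).$$
Without the second condition, $p\pi(Z)$ would equal $\Lambda(t-\frac\nu2\log(R/r))$. By (A15), this converges in law to $e^{\kappa_*W+\eta-t}$.

The second condition is negligible. To see this, condition on $Z$ and on $|\langle v,Z\rangle|>c_1$. Write $v=h\Theta+\sqrt{1-h^2}\,w$, with $w$ uniform on the unit sphere of $\Theta^\perp$. By (A1), $|h|\le2h_0$ with probability tending to one. Also $\langle\Theta,\vartheta\rangle=O_P(\sqrt r/\nu)$ and $\mathbb E\langle w,\vartheta\rangle^2\le a^2/(r-1)=O(1/\nu)$. Thus $\langle v,\vartheta\rangle=O_P(\nu^{-1/2})$, and consequently
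$$\mathbb E\Psi(\vartheta)\to\mathbb E\exp(-e^{\kappa_*W+\eta-t})=\mathbb P(T+\eta\le t).$$

Changing one $v_j$ changes $\Psi(\vartheta)$ by at most $p^{-4/5}$. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathbb P\{\Psi(\vartheta)>\mathbb E\Psi(\vartheta)+\varepsilon\}\le\exp(-2\varepsilon^2p^{3/5}).$$
The sphere $|\vartheta|=a$ has an $\varepsilon$-net of at most $(3a/\varepsilon)^r=\exp(p^{o(1)})$ points, and $\vartheta\mapsto\mathbb P_\vartheta(M\le c)$ is 1-Lipschitz. A union bound over the net and (A16) show that, with probability tending to one,
$$\sup_{|\vartheta|=a}\mathbb P_\vartheta(M\le c)\le\mathbb P(T+\eta\le t_{\kappa_*}+\varepsilon)+3\varepsilon .$$
Letting $\varepsilon\to0$ and using the upper bound completes the proof. ∎
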